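\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathbb{F}}

\title{Distance Encoding on Expanders: Three Nodes Identify Ramanujan Graphs, and the Spectral Threshold Is $r^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) based on message passing cannot tell regular graphs of the same size and degree apart. Distance Encoding (DE) addresses this by labeling each node with its distances to a few target nodes. DE is known to succeed on random regular graphs, yet in the worst case it needs linearly many targets, even on expanders.
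Here we show that a strong enough spectral gap makes DE complete on \emph{every} graph, and we find how strong it must be. First, for each fixed degree $r\ge3$, three target nodes and $O(\log n)$ layers distinguish every sufficiently large Ramanujan or near-Ramanujan graph from all other graphs. In particular, these graphs have Weisfeiler--Lehman (WL) dimension at most $4$. Second, if all nontrivial eigenvalues are at most $c\,r^{2/3}$ in absolute value and no two nodes share more than half of their neighbors, then a number of targets that depends only on $r$ suffices. This number is $O(\log r)$ when the eigenvalues are $O(\sqrt r)$. Third, the exponent $2/3$ is optimal: with $4r^{2/3}$ in place of $c\,r^{2/3}$, the WL dimension can be linear in the number of nodes.
\end{abstract}

\section{Introduction}

A graph representation can support every invariant prediction task only if it gives different values to non-isomorphic graphs. Message passing GNNs are far from this goal. They are bounded by the 1-WL test~\cite{xu,morris}, so they give the same output on all $r$-regular graphs with $n$ nodes.

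Li, Wang, Wang and Leskovec~\cite{li} proposed Distance Encoding (DE) as a remedy. Their model DE-GNN-$p$ chooses $p$ target nodes, gives each node its distances to the targets as an input feature, and then runs sparse message passing. They proved that it distinguishes two independent random sparse regular graphs with high probability. They also asked how to get guarantees for structured graphs that have no tractable random model, and they suggested that DE should be tied to spectral methods.

A theorem about random graphs says nothing about a given graph, and the known worst case is bad. The graphs of Cai, F\"urer and Immerman~\cite{cfi} force $p=\Omega(n)$, and such graphs can even be expanders~\cite{snook}. This leaves a basic question: \emph{which checkable property of a regular graph guarantees that a few target nodes suffice?}

Here we answer it in terms of the largest nontrivial eigenvalue $\lambda$, taken in absolute value.
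\begin{itemize}
\item If $r$ is fixed, $n$ is large and $\lambda\le 2\sqrt{r-1}+\epsilon_r$, then DE-GNN-3 identifies the graph (Theorem~\ref{thm:three}). Nothing is assumed about girth, symmetry or origin.
\item If $\lambda\le c\,r^{2/3}$ and any two nodes have at most $r/2$ common neighbors, then the number of targets needed is bounded in terms of $r$ alone (Theorem~\ref{thm:below}). This holds at all densities.
\item There are graphs with $\lambda\le4r^{2/3}$ and few common neighbors on which $\Omega(n)$ targets are needed, and which defeat the WL test of linear dimension (Theorem~\ref{thm:above}).
\end{itemize}
So the worst-case WL dimension of these expanders jumps from bounded to linear at $\lambda=\Theta(r^{2/3})$. To our knowledge, no bound independent of $n$ was known before, even for cubic Ramanujan graphs.

The natural way to spread node identities is through nodes that have a unique neighbor in a given set. Eigenvalues do not provide such nodes: even Ramanujan graphs can have small sets with no unique neighbor~\cite{kamber}. Our proofs instead use the constraints that message passing puts on all color classes together.

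\section{Preliminaries}

In this section we fix the model and the spectral notation.

\subsection{DE-GNN and Weisfeiler--Lehman Tests}

Graphs are simple and undirected, with node set $V$, $|V|=n$, and adjacency matrix $A$. We write $d(u,v)$ for the shortest-path distance and $\mathcal N_v$ for the neighborhood of $v$. An \emph{arc} is an ordered pair of adjacent nodes. Two nodes are \emph{twins} if they have the same neighborhood.

\begin{definition}
For a target set $S$ of $p$ nodes, the encoding $\zeta(u|S)$ is the multiset $\{\!\{d(u,v):v\in S\}\!\}$. For an \emph{ordered} target $S$ it is the vector of these distances. \emph{Refinement} computes the colorings
\[
\chi_0(u)=\zeta(u|S),\qquad \chi_{t+1}(u)=\big(\chi_t(u),\{\!\{\chi_t(w):w\in\mathcal N_u\}\!\}\big).
\]
With $L$ layers, DE-GNN-$p$ outputs $\Gamma(S,G)=\{\!\{\chi_L(v):v\in S\}\!\}$.
\end{definition}

This is the proper DE-GNN of~\cite{li}, in which all aggregations and updates are injective, with shortest-path distances as the encoding.

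\begin{definition}
A target $S$ \emph{separates} $G$ in $t$ rounds if distinct nodes with the same $\chi_t$-color are always twins. DE-GNN-$p$ \emph{identifies} $G$ if the multiset of outputs $\Gamma(S,G)$ over all targets of size $p$ differs from that of every $n$-node graph not isomorphic to $G$.
\end{definition}

We index WL tests as in~\cite{cfi,li}. Thus $k$-WL distinguishes two graphs exactly when some sentence of counting logic with $k+1$ variables does~\cite{cfi}, and exactly when Spoiler wins the bijective game with $k+1$ pebbles~\cite{hella}. The \emph{WL dimension} of $G$ is the least $k$ for which $k$-WL distinguishes $G$ from all non-isomorphic graphs. Each color above is definable with two variables and the $p$ targets as parameters, so DE-GNN-$p$ is at most as strong as $(p+1)$-WL.

The next lemma is a standard kind of reduction. It is proved in Appendix~\ref{app:general}.

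\begin{lemma}\label{lem:identify}
Let $G$ be connected with diameter $\Delta$. Suppose a target of size $p$ separates $G$ in $t\ge\Delta+1$ rounds and contains a node whose $\chi_0$-color is unique. Then DE-GNN-$p$ with $t+\Delta+2$ layers identifies $G$, and the WL dimension of $G$ is at most $p+1$.
\end{lemma}

\subsection{Spectral Expansion}

Let $G$ be connected and $r$-regular. Let $\lambda(G)$ be the largest absolute value of an eigenvalue of $A$ other than $r$, and let $\lambda_*(G)$ be the largest absolute value of an eigenvalue other than $\pm r$. The two differ only for bipartite graphs. The graph is \emph{Ramanujan} if $\lambda_*(G)\le2\sqrt{r-1}$. Put $e(U,U')=\langle\one_U,A\one_{U'}\rangle$. We use two standard inequalities~\cite{hlw}:
\begin{align}
\Big|\langle f,Ag\rangle-\frac rn\langle f,\one\rangle\langle g,\one\rangle\Big|&\le\lambda(G)\,\|f\|\,\|g\|,\label{eq:mix}\\
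e(U,V\setminus U)&\ge\phi\min(|U|,n-|U|)\quad\text{for any }\phi\le(r-\lambda_*(G))/2.\label{eq:edge}
\end{align}
By \eqref{eq:edge}, the diameter is $O((r/\phi)\log n)$.

\section{Distance Encoding and Its Power on Expanders}

\subsection{The Expressive Power of DE-GNN-3 on Ramanujan Graphs}

Our first theorem concerns the original model, with an unordered target.

\begin{theorem}\label{thm:three}
For every $r\ge3$ there are $\epsilon>0$ and $n_0$ such that the following holds. Let $G$ be a connected $r$-regular graph with $n\ge n_0$ nodes and $\lambda_*(G)\le2\sqrt{r-1}+\epsilon$. Then some set of three nodes separates $G$ in $O_r(\log n)$ rounds, DE-GNN-3 with $O_r(\log n)$ layers identifies $G$, and the WL dimension of $G$ is at most $4$.
\end{theorem}

The idea is as follows. Whenever a node has two neighbors of the same color, two walks with the same color history can merge there. If the color classes are small and this happens often, walks that start in one class collide exponentially more often than the Ramanujan bound allows. So most nodes see $r$ distinct colors, and the identity of a single node then spreads through the graph. Two targets make the classes small, and the third starts the spreading. The proof is in Appendix~\ref{app:three}.

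The theorem covers the large members of the families in~\cite{lps,morgenstern,mss}. Friedman~\cite{friedman} proved that for fixed $r$ and $\epsilon$, a random $r$-regular graph has $\lambda\le2\sqrt{r-1}+\epsilon$ with probability $1-o(1)$. This gives the second part of the following corollary. The third part holds because an automorphism that fixes the three targets preserves all colors.

\begin{corollary}
Fix $r\ge3$. The $r$-regular Ramanujan graphs have bounded WL dimension. DE-GNN-3 identifies almost every $r$-regular graph, and one eigenvalue computation certifies this. A large $r$-regular Ramanujan graph without twins has at most $n^3$ automorphisms.
\end{corollary}

\begin{remark}
Node attributes only make the colorings finer, and the isomorphism built in the proof of Lemma~\ref{lem:identify} preserves them. Hence one may mark any node set as an attribute and pool over auxiliary triples. On the graphs of Theorem~\ref{thm:three}, this gives a complete structural representation of node sets of every size.
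\end{remark}

\subsection{The Expressive Power of DE-GNN-$p$ below the Threshold}

With more targets we can go polynomially far beyond the Ramanujan bound, and the degree may grow with $n$.

\begin{theorem}\label{thm:below}
There is an absolute constant $c>0$ such that the following holds. Let $G$ be a connected $r$-regular graph in which any two nodes have at most $r/2$ common neighbors. Suppose $\lambda(G)\le\lambda$, where $\sqrt r\le\lambda\le c\,r^{2/3}$, and put $K=\lambda^2/r$. Then some ordered target of size
\[
p=O(K^6\log r)
\]
gives all nodes distinct colors in $O(p\log n)$ rounds. Hence DE-GNN-$p$ with $O(p\log n)$ layers identifies $G$, and the WL dimension of $G$ is $O(K^6\log r)$. The implied constants are absolute. If $n$ is large in terms of $r$, the same holds with an unordered target.
\end{theorem}

The exponent comes from comparing two growth rates. Once the color classes are small, a node typically has $O(K)$ neighbors in each adjacent class. We propagate the difference between two nodes of the same color by a positive operator on matrices. For most pairs the signal grows by a factor $\Omega(r)$ per step. A signal that stays on a small part of the graph can grow only by about $K\lambda=\lambda^3/r$ per step. So when $\lambda^3\ll r^2$ it must reach a positive fraction of the nodes, and each of these nodes separates the pair. The proof is in Appendix~\ref{app:below}.

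\begin{remark}
For $\lambda=O(\sqrt r)$, the number $O(\log r)$ of targets needed for distinct colors is optimal. Join two nonzero vectors of $\F_2^{2m}$ when their symplectic product is $1$. Then $r=2^{2m-1}$, $\lambda(G)=2^{m-1}$, and any two nodes have $r/2$ common neighbors. Any $2m-1$ nodes are fixed by a nontrivial transvection. Some condition on common neighbors is also needed for distinct colors, since replacing each node by two twins only doubles $r$ and $\lambda$.
\end{remark}

\subsection{The Limitation of DE-GNN above the Threshold}

The exponent $2/3$ is a property of the problem, and it limits the whole WL hierarchy.

\begin{theorem}\label{thm:above}
Let $q\ge3$ be a prime power and $r=q^2(q+1)$. For infinitely many $n$ there are two non-isomorphic connected $r$-regular graphs on $n$ nodes such that
\begin{enumerate}
\item both have $\lambda\le4r^{2/3}$;
\item in both, any two nodes have at most $q^2\le r/4$ common neighbors;
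\item $k$-WL does not distinguish them for some $k=\Omega_r(n)$.
\end{enumerate}
In particular, DE-GNN-$p$ does not distinguish them for any $p<k$, with ordered or unordered targets and any number of layers.
\end{theorem}

The graphs encode a system of linear equations on a sparse configuration of points and lines. The proof is in Appendix~\ref{app:above}.

\section{Related Work}

Distance profiles were used to label random regular graphs by Bollob\'as~\cite{bollobas}, and the analysis in~\cite{li} is of the same kind. Isaev et al.~\cite{isaev} recently showed that on random regular graphs of large degree, refinement separates all nodes from any nontrivial initial coloring. These results need fewer targets than ours, but their proofs rely on the randomness of the edges. Models that label several nodes are studied in~\cite{labeling,qian}. Another line of work measures how much information spectral \emph{features} carry, relative to WL tests~\cite{rattan,gai}, and shows that a simple spectrum does not make WL complete~\cite{hordan}. We use the spectrum as a hypothesis instead.

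The closest worst-case upper bounds are for strongly regular graphs. Dbouk, Germany, Mouawad and Najem~\cite{dbouk} and Novotn\'y~\cite{novotny} proved that their largest WL dimension is $\Theta(\log n)$. Their arguments use the exact number of common neighbors of each pair. Theorem~\ref{thm:below} gives the same upper bound for all graphs with $\lambda=O(\sqrt r)$ that meet its hypotheses, with no exact regularity and at any diameter. It does not cover strongly regular graphs with large eigenvalues. We share with~\cite{dbouk} the device of propagating a signed vector along color-restricted walks. The matrix operator with which we analyze all such walks at once is, as far as we know, new in this setting. Isomorphism of bounded-degree graphs is in polynomial time by group theory~\cite{luks}, but this implies no bound on WL dimension.

Snook, Schoenebeck and Codenotti~\cite{snook} raised the question of whether expansion makes isomorphism easier, and gave hard instances that are expanders; see also~\cite{odonnell}. Like theirs, our lower bound follows the linear-equation method of~\cite{cfi}. Our contribution there is a gadget that attains the optimal eigenvalue exponent.

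Three known ideas enter the proof of Theorem~\ref{thm:three}. Non-backtracking walks on Ramanujan graphs spread at the optimal rate~\cite{lubetzky}. Such walks can be counted from below by the entropy method of Alon, Hoory and Linial~\cite{ahl}. Finally, our collision bound is a relative, for color classes, of the theorem of Ab\'ert, Glasner and Vir\'ag~\cite{agv} that Ramanujan graphs have few short cycles.

\section{Conclusion and Discussion}

The success of DE on regular graphs does not depend on randomness. A spectral condition suffices, and up to a constant factor the weakest such condition is $\lambda\le c\,r^{2/3}$.

Several questions remain. We do not know whether two targets suffice in Theorem~\ref{thm:three}. The constants $\epsilon$ and $c$ from our proofs are very small, and we have not optimized the factor $K^6$. Theorem~\ref{thm:below} does not treat bipartite graphs. Finally, all our results concern expressive power with injective layers. They do not say what a trained network will learn.

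\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proofs for Two General Lemmas}\label{app:general}

A node is a \emph{singleton} if no other node has its color. Following~\cite{novotny}, a function or set is \emph{visible} if it is constant on each color class. We use four immediate facts about refinement on an $r$-regular graph, valid for any initial coloring.
\begin{itemize}
\item[(F1)] If $f$ is visible in $\chi_t$, then $Af$ is visible in $\chi_{t+1}$.
\item[(F2)] If $x,y$ are adjacent, the $\chi_{t+1}$-class of $y$ is at most $r$ times as large as the $\chi_t$-class of $x$.
\item[(F3)] Nodes with the same $\chi_{t+1}$-color are adjacent to the same $\chi_t$-singletons.
\item[(F4)] A finer initial coloring gives finer colorings in all rounds. So we may analyze an ordered target by making its nodes singletons one at a time, with rounds in between.
\end{itemize}

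\begin{proof}[Proof of Lemma~\ref{lem:identify}]
Let $S$ be the target, $v$ its uniquely colored node, and $L=t+\Delta+2$. Suppose $\Gamma(S',H)=\Gamma(S,G)$ for an $n$-node graph $H$. We show that $H\cong G$.

Some $v'\in S'$ has $\chi_L(v')=\chi_L(v)$. Only targets have $0$ in their encoding, so the $\chi_0$-color of $v'$ is unique in $H$. By induction on $i\le\Delta+1$, the same $\chi_{L-i}$-colors occur at the ends of walks of length $i$ from $v$ and from $v'$. A $\chi_t$-color determines the distance to the uniquely colored node when that distance is at most $t$. So no node of $H$ is at distance $\Delta+1$ from $v'$, and the component $H_0$ of $v'$ has the same set of $\chi_{t+1}$-colors as $G$.

In $G$ the $\chi_t$-classes consist of twins. So each node of a class $C$ has the same number $m_{CD}\in\{0,|D|\}$ of neighbors in a class $D$. The numbers $m_{CD}$ are recorded in the $\chi_{t+1}$-colors, so they are the same in $H_0$. The identity $|C|m_{CD}=|D|m_{DC}$ and connectivity determine all class sizes from the singleton class. Hence there is a color-preserving bijection $G\to H_0$, and it is an isomorphism because every pair of classes is completely joined or not joined at all. As $H_0$ has $n$ nodes, $H=H_0$.
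\end{proof}

\begin{definition}
An arc $(x,y)$ is \emph{ambiguous} for a coloring if $y$ has a neighbor $x'\ne x$ with the color of $x$. We call $x'$ a \emph{witness}.
\end{definition}

\begin{lemma}\label{lem:spread}
Let $G$ be $r$-regular and satisfy \eqref{eq:edge} with $\phi>0$. Let $0<\xi\le1/6$, and suppose at most $\phi\xi n/2$ arcs are ambiguous for a coloring $\chi$. Then all but $\xi n$ nodes $v$ have the following property. Starting from any coloring that refines $\chi$ and has $v$ as a singleton, all but $\xi n$ nodes are singletons after $O((r/\phi)\log n)$ rounds.
\end{lemma}

\begin{proof}
Delete every edge that has an ambiguous orientation, and call the result $G'$. If $y$ is a singleton and $xy$ is an edge of $G'$, then $x$ is a singleton one round later, by (F3). So it suffices to show that balls in $G'$ grow quickly. Let $\partial U$ be the number of edges of $G'$ that leave $U$. By \eqref{eq:edge},
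\begin{equation}\label{eq:large}
\partial U>\tfrac\phi2\min(|U|,n-|U|)\qquad\text{whenever }\min(|U|,n-|U|)>\xi n.
\end{equation}
Let $X$ be a largest set with $|X|\le n/2$ and $\partial X\le\phi|X|/2$. Then $|X|\le\xi n$. By maximality, every nonempty $U\subseteq V\setminus X$ with $|U|\le n/3$ sends more than $\phi|U|/2$ edges of $G'$ out of $X\cup U$. So for $v\notin X$, the ball around $v$ in $G'-X$ grows by a factor $1+\phi/(2r)$ per step until it has more than $n/3$ nodes. By \eqref{eq:large}, the ball in $G'$ then grows at the same rate until it has $n/2$ nodes. After that its complement shrinks by a factor $1-\phi/(2r)$ per step until at most $\xi n$ nodes remain.
\end{proof}

\section{Proof for The Power of Three Nodes --- Theorem~\ref{thm:three}}\label{app:three}

We must find three nodes that separate a large near-Ramanujan graph in $O(\log n)$ rounds. In this appendix $q=r-1$, and implied constants depend only on $r$. We write the hypothesis as $\lambda_*(G)\le2\sqrt q\cosh\gamma$, where $0<\gamma\le1/10$ is chosen at the end. Then \eqref{eq:edge} holds with $\phi=1/20$.

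\textbf{Outline.} Step 1 finds two nodes that make all classes small. Step 2 shows that small classes leave few ambiguous arcs. Step 3 shows that refinement finishes once most nodes are singletons. Step 4 adds the third node and joins the steps through Lemma~\ref{lem:spread}.

\textbf{Counting walks.} All walks in this appendix are non-backtracking unless stated otherwise. There are $N_j=rq^{j-1}$ walks of length $j\ge1$ from each node. Let $B_j(x,y)$ count those from $x$ to $y$. In terms of Chebyshev polynomials of the second kind, with $\mathsf U_{-1}=0$, the usual recurrence for $B_j$ gives
\[
B_j=q^{j/2}\big(\mathsf U_j-q^{-1}\mathsf U_{j-2}\big)\big(A/(2\sqrt q)\big).
\]
We have $|\mathsf U_j(x)|\le(j+1)e^{\gamma j}$ for $|x|\le\cosh\gamma$. So $B_j$ has at most two trivial eigenvalues $\pm N_j$, whose unit eigenvectors have entries $\pm n^{-1/2}$, and its other eigenvalues are bounded in absolute value by
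\[
b_j=2(j+1)e^{\gamma j}q^{j/2}.
\]
Hence for every $U\subseteq V$,
\begin{equation}\label{eq:nb}
\langle\one_U,B_j\one_U\rangle\le|U|\Big(b_j+\frac{2N_j|U|}n\Big),\qquad
\|B_j\one_U\|^2\le|U|\Big(b_j^2+\frac{2N_j^2|U|}n\Big).
\end{equation}
A \emph{stationary} walk is uniform among all $nN_j$ walks of length $j$. Each of its arcs is uniformly distributed, and each step after the first is uniform among $q$ choices.

Fix a round $t\ge0$ and a walk $\omega=(x_0,\dots,x_j)$. A \emph{copy} of $\omega$ is a walk $(x_0',\dots,x_j')$ with $\chi_{t+i}(x_i')=\chi_{t+i}(x_i)$ for all $i$. An index $1\le i\le j-1$ is
\begin{itemize}
\item a \emph{merge} if $x_i$ has a neighbor, other than $x_{i-1}$ and $x_{i+1}$, with the $\chi_{t+i-1}$-color of $x_{i-1}$;
\item a \emph{split} if the $q$ neighbors of $x_i$ other than $x_{i-1}$ do not all have the same $\chi_0$-color.
\end{itemize}

\begin{lemma}\label{lem:copy}
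Suppose $\omega$ has $m$ merges and $s$ splits.
(a) Each node in the $\chi_{t+j}$-class of $x_j$ is the end of at least $2^m$ copies.
(b) Each node is the start of at most $N_j(1-1/q)^s$ copies.
\end{lemma}

\begin{proof}
(a) Build the copy backward. The node $x_j'$ has a neighbor with the $\chi_{t+j-1}$-color of $x_{j-1}$. For $1\le i<j$, the nodes $x_i'$ and $x_i$ have equally many neighbors with the $\chi_{t+i-1}$-color of $x_{i-1}$, and $x_{i+1}'$ has that color exactly when $x_{i+1}$ does. So there are as many choices for $x_{i-1}'$ as there are at the same position of $\omega$. This number is at least $1$, and at least $2$ at a merge.

(b) Build the copy forward. For $i\ge1$, the sets $\mathcal N_{x_i'}\setminus\{x_{i-1}'\}$ and $\mathcal N_{x_i}\setminus\{x_{i-1}\}$ carry the same multiset of $\chi_0$-colors. So at a split there are at most $q-1$ choices for $x_{i+1}'$.
\end{proof}

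\textbf{Step 1: Two nodes make all classes small.} Put $\ell=\lfloor\log_q(n/12)\rfloor$. A ball of radius $\ell$ has at most $3q^\ell\le n/4$ nodes.

\begin{lemma}\label{lem:two}
There is $\gamma_1>0$ such that the following holds if $\gamma\le\gamma_1$ and $n$ is large. There are nodes $v_1\ne v_2$ with $d(v_1,v_2)\le\ell$ such that, after $O(\log n)$ rounds from $\zeta(\cdot|\{v_1,v_2\})$, every class has at most $n^{1-\gamma_1}$ nodes.
\end{lemma}

\begin{proof}
We may take $\gamma=\gamma_1$, a constant that is small in terms of $r$. Constants hidden in $O(\gamma)$ do not depend on $\gamma$. For large $n$ we have two estimates.
\begin{itemize}
\item[(i)] Let $\ell-O(\gamma\log n)\le j\le\ell$. Any fixed positive fraction of the walks of length $j$ from one node has at least $n^{1-O(\gamma)}$ distinct endpoints. Indeed, Cauchy--Schwarz and \eqref{eq:nb} give $\Omega\big(N_j^2/(b_j^2+2N_j^2/n)\big)$ endpoints.
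\item[(ii)] All but $n^{1-\gamma}$ nodes are within distance $O(\gamma\log n)$ of any given set of $n^{1-O(\gamma)}$ nodes. This follows by iterating \eqref{eq:edge}.
\end{itemize}

Choose any $v_1$. Let $R$ be the largest ball around $v_1$ with at most $n/2$ nodes, and let $\rho$ be its radius. Then $\rho\ge\ell$ and $|R|\ge n/(2r+2)$. Call an arc $(x,y)$ \emph{mixed} if $\mathcal N_y\setminus\{x\}$ meets both $R$ and its complement. At least $\phi|R|/r$ nodes $y\in R$ have a neighbor outside $R$. Each also has a neighbor in $R$, and a third neighbor $x$, which gives a mixed arc. So at least a fraction $\beta=\beta(r)>0$ of all arcs is mixed.

By (i) and (ii), there is $k=O(\gamma\log n)$ such that all but $n^{1-\gamma}$ nodes are within distance $k$ of the ball of radius $\ell$ around $v_1$. Put $j=\ell-k\ge\ell/2$. Call a walk of length $j$ \emph{good} if at least $\beta(j-1)/2$ of its first $j-1$ arcs are mixed. A stationary walk is good with probability at least $\beta/2$. So for at least $\beta n/4$ nodes $v$, at least a fraction $\beta/4$ of the walks from $v$ is good. Choose such a node $v$ together with a node $v_2$ so that $d(v,v_2)\le k$ and $d(v_2,v_1)\le\ell$.

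Every node $u$ with $d(u,v)\le j$ has $d(u,v_2)\le\rho$. For such $u$,
\[
u\in R\iff\max\big(d(u,v_1),d(u,v_2)\big)\le\rho .
\]
If $v_2=v_1$, all these nodes would lie in $R$ and no walk from $v$ would be good. So $v_2\ne v_1$. The right side depends only on $\chi_0(u)=\zeta(u|\{v_1,v_2\})$. Hence a good walk from $v$ has at least $\beta(j-1)/2$ splits.

The $\chi_0$-class of $v_2$ is $\{v_1,v_2\}$, so by (F2) the $\chi_k$-class of $v$ has at most $2r^k$ nodes. Apply both parts of Lemma~\ref{lem:copy} with $t=k$. The $\chi_{k+j}$-class of the endpoint of a good walk from $v$ has at most
\[
2r^kN_j(1-1/q)^{\beta(j-1)/2}\le n^{1-h+O(\gamma)}
\]
nodes, where $h>0$ depends only on $r$. By (i) there are at least $n^{1-O(\gamma)}$ such endpoints. By (ii) and (F2), after $O(\gamma\log n)$ further rounds all but $n^{1-\gamma}$ nodes lie in classes of size at most $n^{1-h+O(\gamma)}$. This is at most $n^{1-\gamma}$ for small $\gamma$. Every other class consists of exceptional nodes, so it too has at most $n^{1-\gamma}$ nodes.
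\end{proof}

\textbf{Step 2: Small classes leave few ambiguous arcs.}

\begin{lemma}\label{lem:few}
For each $\eta>0$ there are $\gamma_2,\theta>0$ and $j$, depending only on $r$ and $\eta$, with the following property. If $\gamma\le\gamma_2$ and all $\chi_t$-classes have at most $\theta n$ nodes, then at most $\eta rn$ arcs are ambiguous for $\chi_{t+j}$.
\end{lemma}

\begin{proof}
Choose $j$ with $2^{\eta(j-1)/2}>11(j+1)^2+1$, and put $\gamma_2=1/(2j)$ and $\theta=1/(2N_j)$. Suppose more than $\eta rn$ arcs are ambiguous. In a stationary walk, index $i$ is a merge whenever $(x_{i-1},x_i)$ is ambiguous and $x_{i+1}$ differs from a fixed witness. This has probability at least $\eta(1-1/q)\ge\eta/2$.

Sum over the $\chi_t$-classes $C$, and write $C(x)$ for the class of $x$. Lemma~\ref{lem:copy}(a) and Jensen's inequality give
\[
\sum_C\|B_j\one_C\|^2=\sum_{\omega=(x_0,\dots,x_j)}(B_j\one_{C(x_0)})(x_j)\ge\sum_\omega2^{\mathrm{merges}(\omega)}\ge nN_j\,2^{\eta(j-1)/2}.
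\]
By \eqref{eq:nb}, the left side is at most $n(b_j^2+2\theta N_j^2)\le nN_j\big(11(j+1)^2+1\big)$. This contradicts the choice of $j$.
\end{proof}

\textbf{Step 3: Removing the last non-singletons.}

\begin{lemma}\label{lem:clean}
There are $\gamma_3>0$ and $0<\xi\le1/6$ with the following property. If $\gamma\le\gamma_3$ and all but $\xi n$ nodes are singletons, then after $O(\log n)$ more rounds any two nodes of the same color are twins.
\end{lemma}

\begin{proof}
Put $\kappa=1/(16r)$ and choose $j\ge2$ with
\begin{equation}\label{eq:j}
\tfrac\kappa2\,q^{(1/2+\kappa)(j-1)}>4(j+1)q^{j/2}+1.
\end{equation}
Put $\alpha=\kappa/(2j)$, $\gamma_3=1/(2j)$ and $\xi=1/(4rN_j)$.

Let $U_t$ be the set of non-singletons of $\chi_t$, with rounds counted from the given coloring. Let $W_{t+1}$ be the set of nodes of $U_{t+1}$ that have a neighbor in $U_t$. It is visible in $\chi_{t+1}$, and $W_{t+1}\subseteq W_t$ for $t\ge1$. If $W_{t+1}$ is empty, we are done by (F3). So it suffices to show that $|W_t|\ge(1+\alpha)|W_{t+1}|$ for $t\ge1$.

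Suppose instead that $W=W_{t+1}$ satisfies $|W_t\setminus W|<\alpha|W|$. Let $H$ be the subgraph formed by the edges that touch $W$, and let $M$ be its number of arcs. Nodes of $W$ have degree $r$ in $H$. Any other node of $H$ either lies in $W_t\setminus W$ or is a $\chi_t$-singleton. In the second case it is adjacent to a whole class inside $W$, by (F3), so its degree in $H$ is at least $2$. Thus $H$ has at most $\alpha|W|$ leaves. Each node of $W$ has at most $r-1$ neighbors that are $\chi_t$-singletons, so
\[
M\le\big(r+(r-1)+\alpha r\big)|W|\le(2r-\tfrac12)|W|.
\]
Hence at least a fraction $1/2+2\kappa$ of the arcs of $H$ ends in $W$, and at most a fraction $\alpha$ ends in a leaf.

Start from a uniform arc of $H$ and take uniform non-backtracking steps in $H$, turning back only at leaves, until $j$ arcs are used. This chain on arcs is doubly stochastic, so each of the $j$ arcs is uniform. With probability at least $\kappa$, at least $(1/2+\kappa)(j-1)$ of the $j-1$ inner nodes lie in $W$. With probability at most $j\alpha=\kappa/2$, some inner node is a leaf. So with probability at least $\kappa/2$ the outcome is a non-backtracking walk whose own probability is at most $q^{-(1/2+\kappa)(j-1)}/M$. It follows that $H$ contains at least $\frac\kappa2Mq^{(1/2+\kappa)(j-1)}$ non-backtracking walks of length $j$.

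On the other hand, $H$ has at most $M\le2r\xi n$ nodes. By \eqref{eq:nb} it contains at most $M\big(4(j+1)q^{j/2}+1\big)$ such walks. This contradicts \eqref{eq:j}.
\end{proof}

\textbf{Step 4: The third node.} Take $\xi$ from Lemma~\ref{lem:clean}, and apply Lemma~\ref{lem:few} with $\eta=\phi\xi/(2r)$. Put $\gamma=\min(\gamma_1,\gamma_2,\gamma_3,1/10)$ and $\epsilon=2\sqrt q(\cosh\gamma-1)$. For large $n$ we have $n^{1-\gamma_1}\le\theta n$. So $O(\log n)$ rounds from $\zeta(\cdot|\{v_1,v_2\})$ give a coloring $\chi$ with at most $\phi\xi n/2$ ambiguous arcs.

At most $n/6$ nodes are exceptional in Lemma~\ref{lem:spread}, and at most $n/2$ nodes are within distance $\ell$ of $v_1$ or $v_2$. Let $v_3$ be any other node, and let $S=\{v_1,v_2,v_3\}$. Then $v_3$ is the only target whose distances to both other targets exceed $\ell$. So its encoding $\zeta(v_3|S)$ is unique.

Now refine from $\zeta(\cdot|S)$. The diameter is $O(\log n)$, so $d(\cdot,v_3)$ is visible after $O(\log n)$ rounds. Removing this value from the multiset $\zeta(\cdot|S)$ shows that $\zeta(\cdot|\{v_1,v_2\})$ is visible too. By (F4), after $O(\log n)$ more rounds the coloring refines $\chi$. Lemmas~\ref{lem:spread} and~\ref{lem:clean} now show that $S$ separates $G$ in $O(\log n)$ rounds. Lemma~\ref{lem:identify} completes the proof. \qed

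\section{Proof for The Power of DE below the Threshold --- Theorem~\ref{thm:below}}\label{app:below}

We must find $O(K^6\log r)$ targets that give all nodes distinct colors. In this appendix implied constants are absolute. Put
\[
\varepsilon=10^{-4},\qquad T=\big\lceil520K(10K/\varepsilon^2)^5\big\rceil=O(K^6),\qquad s_0=\frac n{2r}.
\]
We have $1\le K\le c^2r^{1/3}$. We choose $c$ so small that this implies $T\le r^2$, $16K\le r$ and $\lambda\le r/6$, and so that $c^3\le\varepsilon^2/2$.

Suppose first that $n<8Tr$. For any two nodes, at least $r$ nodes are adjacent to exactly one of them. So a random target gives them different encodings with probability at least $1/(8T)$. By a union bound, some $\lceil16T\ln n\rceil$ targets do so for all pairs. Since $n<8r^3$, this is $O(K^6\log r)$. From now on assume $n\ge8Tr$.

\textbf{Outline.} Step 1 puts most nodes into classes of size at most $s_0$. Step 2, the main step, removes most ambiguous arcs. Step 3 makes all nodes singletons. Step 4 treats unordered targets. Throughout we add targets one at a time, as (F4) allows.

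\textbf{Step 1: Making classes small.} Call a coloring \emph{fine} if its classes of size at most $s_0$ cover more than $(1-\varepsilon)n$ nodes. We track the potential
\[
\Psi_\chi(s)=\sum_{\text{classes }C}\min(1,|C|/s),
\]
which cannot decrease under refinement. The first lemma creates many visible sets at a small scale. The second converts them back to the scale $s_0$.

\begin{lemma}\label{lem:carve}
From any coloring $\chi$, some $T$ new targets and $O(T\log n)$ rounds give a coloring $\chi'$ with $\Psi_{\chi'}(s_0/r^5)\ge T\,\Psi_\chi(s_0)/(260K)$.
\end{lemma}

\begin{proof}
Group the classes greedily into disjoint \emph{blocks}, closing a block as soon as it has at least $32Ks_0$ nodes. Since $32Ks_0\le n$, the number $m$ of blocks is at least $1$. Each block contributes at most $32K+1$ to $\Psi_\chi(s_0)$, and the leftover classes contribute at most $32K$. So $m\ge\Psi_\chi(s_0)/(65K)$.

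Call two nodes \emph{linked} if a walk of length $3$ joins them, with backtracking allowed. We have $(\lambda/r)^3n\le s_0$. So by the mixing inequality for $A^3$, there is a link between any two sets of more than $s_0$ nodes each.

Let $Z$ be a block and let $Z'\subseteq Z$ be visible with $|Z'|\ge|Z|/2\ge16s_0$. Consider the graph of links on $Z'$. Call a node \emph{slow} if its ball of radius $I=\lceil\log_2n\rceil+1$ in this graph has at most $s_0$ nodes.

We claim that at most $2s_0$ nodes are slow. Start with $U=\emptyset$, and repeat the following while $|U|\le s_0$ and a slow node $x$ remains. In the remaining graph, choose $i<I$ such that the ball of radius $i+1$ around $x$ is at most twice as large as the ball of radius $i$. Add the smaller ball to $U$ and delete the larger ball. At the end $|U|\le2s_0$, and at most $2|U|$ nodes have been deleted. More than $s_0$ nodes remain, and none is linked to $U$. Hence $|U|\le s_0$. So the process stopped because all slow nodes were deleted, which proves the claim.

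The set $Z''$ of nodes of $Z'$ that are not slow therefore has at least $|Z|/4\ge4Kn/r$ nodes. The ball of radius $I+1$ around any of them misses at most $s_0$ nodes of $Z'$, so it has more than $|Z|/4$ nodes.

Let $v$ be a uniform node. The variable $|\mathcal N_v\cap Z''|$ has mean $r|Z''|/n$ and variance at most $\lambda^2|Z''|/n$. By Chebyshev's inequality it is zero with probability at most $Kn/(r|Z''|)\le1/4$. By Markov's inequality, $|\mathcal N_v\cap Z'|>|Z|/(2T)$ with probability at most $2Tr/n\le1/4$. Say that $v$ \emph{succeeds} for $Z$ if neither event occurs.

In that case, make $v$ a target and grow the set $\mathcal N_v\cap Z'$ by repeatedly adding all nodes of $Z'$ linked to it. Each step multiplies its size by at most $2r^3$, and within $I+1$ steps its size exceeds $|Z|/(2T)$. Call the last set of size at most $|Z|/(2T)$ a \emph{piece}. It has at least $|Z|/(4Tr^3)\ge s_0/r^5$ nodes, and by (F1) it is visible after $O(\log n)$ rounds.

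Do this $T$ times, where $Z'$ is always $Z$ minus its earlier pieces. Then $|Z'|\ge|Z|/2$ throughout. Each time, a uniform $v$ succeeds for at least half of the blocks in expectation. So at least $n/3$ nodes succeed for at least a quarter of the blocks, and we take one of them. We obtain at least $Tm/4$ disjoint visible pieces, and each contributes at least $1$ to $\Psi_{\chi'}(s_0/r^5)$.
\end{proof}

\begin{lemma}\label{lem:regrow}
Let $\chi'$ arise from $\chi$ by one round, and suppose $\chi'$ is not fine. Then $\Psi_\chi(s/r)\le(10K/\varepsilon^2)\,\Psi_{\chi'}(s)$ for all $0<s\le s_0$.
\end{lemma}

\begin{proof}
Put $\psi=\Psi_{\chi'}(s)$, and call a class \emph{small} if it has at most $s$ nodes. Each of $\chi$ and $\chi'$ has at most $\psi$ classes that are not small. Let $w=1/\max(|D|,s/r)$ on each small $\chi$-class $D$, and $w=0$ elsewhere. Put $a=\langle w,\one\rangle$. Then $\Psi_\chi(s/r)\le a+\psi$ and $\|w\|^2\le ar/s$.

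The union $Y$ of the small $\chi'$-classes satisfies $|Y|\le(1-\varepsilon)n$ and $|Y|\le s\psi$. By \eqref{eq:mix},
\[
\langle w,A\one_Y\rangle\le(1-\varepsilon)ra+r\sqrt{Ka\psi}.
\]
Let $C$ be any other $\chi'$-class, and let $g=A\one_C-(r|C|/n)\one$, so that $\|g\|^2\le\lambda^2|C|$. If a small $\chi$-class $D$ has an edge to $C$, then every node of $C$ has a neighbor in $D$. So $e(C,D)\ge|C|\ge2r|C||D|/n$, which gives $e(C,D)\le2\langle\one_D,g\rangle$. Summing over these $D$ and using Bessel's inequality,
\[
\langle w,A\one_C\rangle\le\sum_D\frac{e(C,D)}{|D|}\le\sum_D\frac{e(C,D)^2}{|C||D|}\le\frac4{|C|}\sum_D\frac{\langle\one_D,g\rangle^2}{|D|}\le4\lambda^2=4Kr.
\]
Since $\langle w,A\one\rangle=ra$, we get $\varepsilon a\le\sqrt{Ka\psi}+4K\psi\le\varepsilon a/2+K\psi/(2\varepsilon)+4K\psi$. Hence $a\le9K\psi/\varepsilon^2$.
\end{proof}

A \emph{phase} consists of Lemma~\ref{lem:carve} followed by five rounds. If the resulting coloring is not fine, then neither are the earlier ones. In that case five applications of Lemma~\ref{lem:regrow} and the choice of $T$ show that $\Psi(s_0)$ has at least doubled. This potential starts at $1$ and never exceeds $n/s_0=2r$. So $O(\log r)$ phases give a fine coloring.

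\textbf{Step 2: Removing ambiguous arcs.}

\begin{lemma}\label{lem:main}
From a fine coloring $\chi$, some $O(K\log 2K)$ new targets and $O(\log n)$ rounds give a coloring with at most $72\varepsilon rn$ ambiguous arcs.
\end{lemma}

\begin{proof}
In this proof, classes are those of $\chi$. Put $\tau=2K/\varepsilon$, $\delta=\varepsilon/\tau$ and $k=\lceil\log_2n\rceil$. The hypothesis $\lambda^3\le c^3r^2$ gives $\tau\lambda\le\varepsilon r$, and so
\begin{equation}\label{eq:rate}
\tau(\lambda+\delta r)\le2\varepsilon r.
\end{equation}

\emph{Trimming.} Call an arc $(x,y)$ \emph{heavy} if $y$ has more than $\tau$ neighbors in the class of $x$. For a class $C$ with $|C|\le s_0$,
\[
\sum_{x\in C}\sum_{y\in\mathcal N_x}|\mathcal N_y\cap C|=\|A\one_C\|^2\le\lambda^2|C|+\frac{r^2|C|^2}n\le2Kr|C|.
\]
So at most $\varepsilon rn$ heavy arcs start in such classes. At most $\varepsilon rn$ arcs start in the other classes. Delete every edge that has a heavy orientation, and let $A'$ be the remaining adjacency matrix. Call a node \emph{typical} if it has lost at most $r/8$ edges. All but $32\varepsilon n$ nodes are typical.

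For any classes $C,D$, the block $A'[C,D]$ has row and column sums at most $\tau$, so its operator norm is at most $\tau$. Whether an edge is deleted depends only on the colors of its ends after one round. So from that round on, (F1) also holds for $A'$.

\emph{The operator.} Let $\Pi_C$ be the coordinate projection onto $C$. On the space of matrices that are block diagonal with respect to the classes, define
\[
\Phi(X)=\sum_C\Pi_CA'XA'\Pi_C .
\]
This map is self-adjoint for the Frobenius inner product, and it preserves positive semidefiniteness. Write $X_x$ for row $x$ of $X$, which is supported on the class of $x$. If $X$ and $Y$ each have at most $\delta n$ nonzero rows, then
\[
\langle Y,\Phi(X)\rangle=\sum_{x,y}A'_{xy}\langle X_x,A'Y_y\rangle\le\tau\sum_{x,y}A_{xy}\|X_x\|\|Y_y\|\le\tau(\lambda+\delta r)\|X\|_F\|Y\|_F .
\]
The last inequality uses \eqref{eq:mix} and Cauchy--Schwarz. Taking $Y=\Phi(X)$ and using \eqref{eq:rate},
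\begin{equation}\label{eq:slow}
\|\Phi(X)\|_F\le2\varepsilon r\|X\|_F\quad\text{if $X$ and $\Phi(X)$ each have at most $\delta n$ nonzero rows.}
\end{equation}

\emph{Nonzero rows are good targets.} For distinct $x,x'$ in one class, let $f=(\one_x-\one_{x'})/\sqrt2$ and $X^{(j)}=\Phi^j(ff^\top)$. Then
\[
X^{(j)}_{vv}=\sum_{C_1,\dots,C_j}\big\langle f,\;A'\Pi_{C_1}\cdots A'\Pi_{C_j}\one_v\big\rangle^2 .
\]
If row $v$ of the positive semidefinite matrix $X^{(j)}$ is nonzero, this sum is positive. So some function $A'\Pi_{C_1}\cdots A'\Pi_{C_j}\one_v$ takes different values at $x$ and $x'$. This function is visible $j+1$ rounds after $v$ is made a target. Hence $x$ and $x'$ then have different colors.

\emph{Most pairs have many good targets.} Call the pair $\{x,x'\}$ \emph{stuck} if both nodes are typical and each of $X^{(0)},\dots,X^{(2k)}$ has at most $\delta n$ nonzero rows. For a stuck pair, \eqref{eq:slow} gives
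\[
\tr X^{(2k)}\le\sqrt n\,\|X^{(2k)}\|_F\le\sqrt n\,(2\varepsilon r)^{2k}.
\]
Each of $x,x'$ keeps at least $r/2-r/8$ neighbors that are not adjacent to the other. So $\tr X^{(1)}=\|A'f\|^2\ge r/4$.

Take a maximal family of disjoint stuck pairs. We claim that its size $m$ is at most $\varepsilon n$. Assume $m\ge1$, and let $P$ be the sum of their matrices $ff^\top$. This is an orthogonal projection with $\|P\|_F^2=m$, and
\[
\|\Phi(P)\|_F^2\ge\frac{(\tr\Phi(P))^2}n\ge\frac{m^2r^2}{16n}.
\]
Apply Jensen's inequality to the spectral decomposition of $\Phi$, and then use $P\preceq I$:
\[
m\Big(\frac{mr^2}{16n}\Big)^k\le m\Big(\frac{\|\Phi(P)\|_F^2}m\Big)^k\le\langle P,\Phi^{2k}(P)\rangle\le\tr\Phi^{2k}(P)\le m\sqrt n\,(2\varepsilon r)^{2k}.
\]
Taking $k$-th roots gives $m\le128\varepsilon^2n\le\varepsilon n$.

Call a node \emph{exceptional} if it is not typical or lies in one of these $m$ pairs. There are at most $34\varepsilon n$ exceptional nodes. By maximality, any two other nodes of one class get different colors within $2k+1$ rounds from each of more than $\delta n$ possible targets.

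\emph{Counting.} Add $\lceil\delta^{-1}\ln\delta^{-1}\rceil$ independent uniform targets and run $2k+1$ rounds. Two non-exceptional nodes keep the same color with probability at most $\delta$. An arc that is not heavy has at most $\tau$ possible witnesses. Now consider the arcs $(x,y)$ that are ambiguous for the new coloring.
\begin{itemize}
\item At most $2\varepsilon rn$ are heavy, and at most $34\varepsilon rn$ have $x$ exceptional.
\item Among the others, the expected number with a non-exceptional witness is at most $\tau\delta rn=\varepsilon rn$. With probability at least $1/2$ it is at most $2\varepsilon rn$.
\item For each remaining arc, $x$ is the only non-exceptional neighbor of $y$ with its new color. So sending $(x,y)$ to $(x',y)$, for an exceptional witness $x'$, is injective. There are at most $34\varepsilon rn$ such arcs.
\end{itemize}
The total is at most $72\varepsilon rn$ with probability at least $1/2$.
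\end{proof}

\textbf{Step 3: Finishing.} Apply Lemma~\ref{lem:spread} with $\phi=r/4$ and $\xi=576\varepsilon\le1/6$. After one more target and $O(\log n)$ rounds, the set $U_t$ of non-singletons has at most $n/6$ nodes. By (F3) and the bound on common neighbors, each node of $U_{t+1}$ has at least $r/2$ neighbors in $U_t$. So \eqref{eq:mix} gives
\[
\tfrac r2|U_{t+1}|\le e(U_{t+1},U_t)\le\tfrac r6|U_{t+1}|+\lambda\sqrt{|U_t||U_{t+1}|}.
\]
Thus $|U_{t+1}|\le(3\lambda/r)^2|U_t|\le|U_t|/4$, and all nodes are singletons after $O(\log n)$ more rounds. We have used $O(T\log r)$ targets, and $O(\log n)$ rounds per target. Lemma~\ref{lem:identify} gives the claims about identification.

\textbf{Step 4: Unordered targets.} Each choice of targets above works for at least a third of all possible choices. If $n$ is large in terms of $r$, we may therefore choose the targets $v_1,\dots,v_p$ at pairwise distances greater than $3p+10$. For each $i$, add two adjacent nodes at distances $i+1$ and $i+2$ from $v_i$. In the resulting set of $3p$ nodes, $v_i$ is the only member whose nearest other member is at distance $i+1$. So the unordered encoding makes each $v_i$ a singleton, which is all that Steps 1--3 use. \qed

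\section{Proof for The Limitation of DE --- Theorem~\ref{thm:above}}\label{app:above}

We must construct two non-isomorphic graphs of degree $r=q^2(q+1)$ with small eigenvalues that the WL test of linear dimension cannot distinguish.

\textbf{Step 1: The base graph.} There is $\alpha=\alpha(q)>0$ such that for all large $N$ there is a $(q+1)$-regular bipartite graph, on $N$ \emph{lines} and $N$ \emph{points}, with these properties:
\begin{itemize}
\item[(a)] its girth is at least $10$;
\item[(b)] its second largest eigenvalue is at most $2\sqrt{q+1}$;
\item[(c)] every vertex set $X$ with $|X|\le\alpha N$ spans $e(X)\le1.05|X|$ edges.
\end{itemize}
Indeed, consider the bipartite configuration model. The numbers of short cycles are asymptotically independent Poisson variables, so (a) holds with probability bounded away from zero~\cite{wormald}. The second eigenvalue is at most $2\sqrt q+o(1)$ with high probability~\cite{bdh}. The expected number of sets of size $x$ that violate (c) is at most $(2eN/x)^x\,O_q(x/N)^{1.05x}$. For small $\alpha$, the sum of these bounds over $1\le x\le\alpha N$ is $o(1)$.

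\textbf{Step 2: The construction.} For each line $a$, assign to its $q+1$ points $z$ pairwise linearly independent linear forms $\ell_{a,z}:\F_q^2\to\F_q$. Let $b=(b_{a,z})$ assign an element of $\F_q$ to each incidence. The graph $G_b$ has the $n=q^2N$ nodes $(a,u)$, where $a$ is a line and $u\in\F_q^2$. The nodes with a given line $a$ form its \emph{fiber}. The \emph{value} of $(a,u)$ at a point $z$ of $a$ is $\ell_{a,z}(u)+b_{a,z}$. Two nodes are adjacent if their lines are distinct and meet in a point at which the two values agree. Each line meets $q(q+1)$ others, and a node has $q$ neighbors in the fiber of each. So $G_b$ is $r$-regular.

\emph{Common neighbors.} Two nodes of one fiber have the same value at exactly one point, so they have exactly $q^2$ common neighbors. By (a), two nodes on meeting lines have at most $q(q-1)$ common neighbors, and two nodes on disjoint lines have at most one. This proves part 2. It also shows that isomorphisms between these graphs map fibers to fibers.

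\emph{Eigenvalues.} Let $M$ be the line--point incidence matrix. On functions that are constant on fibers, $A$ acts as $q\big(MM^\top-(q+1)I\big)$. By (b), this gives the eigenvalue $r$ once, and other eigenvalues in $[-q(q+1),3q(q+1)]$.

For an incidence $(a,z)$ and a nontrivial additive character $\psi$ of $\F_q$, let $f_{a,z,\psi}$ equal $\psi(\ell_{a,z}(u)+b_{a,z})$ on the fiber of $a$, and $0$ elsewhere. For fixed $a$ these are multiples of the $q^2-1$ nontrivial characters of $\F_q^2$. So together they span the orthogonal complement of the fiber-constant functions. The function $\psi\circ\ell_{a,z}$ sums to zero on each level set of $\ell_{a,z'}$ for $z'\ne z$. Hence
\[
Af_{a,z,\psi}=q\sum_{a'\ni z,\ a'\ne a}f_{a',z,\psi}.
\]
The remaining eigenvalues are therefore $q^2$ and $-q$. So $G_b$ is connected and $\lambda(G_b)\le3q(q+1)\le4r^{2/3}$. This proves part 1.

\textbf{Step 3: Non-isomorphism.} In $G_0$ the nodes $(a,0)$ pick one node from each fiber, and two of them are adjacent whenever there is an edge between their fibers. If $G_b\cong G_0$, then $G_b$ has such a choice $(a,u_a)$ too. So the system
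\begin{equation}\label{eq:sys}
\ell_{a,z}(u_a)+b_{a,z}=c_z\qquad\text{for all incidences }(a,z)
\end{equation}
has a solution with $u_a\in\F_q^2$ and $c_z\in\F_q$. A solution determines $b$, so at most $q^{3N}$ of the $q^{(q+1)N}$ choices of $b$ admit one. Since $q\ge3$, we can fix $b$ with $G_b\not\cong G_0$.

\textbf{Step 4: Local solutions extend.} We use a standard closure argument. A \emph{solution on} a set $X$ of lines and points assigns the variables indexed by $X$ and satisfies \eqref{eq:sys} for the incidences inside $X$. Put $\sigma(X)=1.1|X|-e(X)$. Call a set $X$ with $|X|\le\alpha N$ \emph{closed} if $\sigma(X)\le\sigma(Y)$ for all $Y\supseteq X$ with $|Y|\le\alpha N$. The empty set is closed by (c).

Every set $X_0$ with $|X_0|\le\alpha N$ lies in a closed set of size at most $22|X_0|$. Indeed, let $X$ minimize $\sigma$ among the supersets of $X_0$ of size at most $\alpha N$. Then $X$ is closed, and $0.05|X|\le\sigma(X)\le1.1|X_0|$ by (c).

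We claim that a solution on a closed set $X$ extends to every $Y\supseteq X$ with $|Y|\le\alpha N$. Use induction on $|Y\setminus X|$. Suppose $Y\setminus X$ has $i$ lines and $j$ points, with $i+j>0$. If each of these lines had at least three neighbors in $Y$, and each of these points at least two, then
\[
e(Y)-e(X)\ge\max(3i,2j)\ge1.2(i+j),
\]
which is impossible because $X$ is closed. So $Y\setminus X$ has a line with at most two neighbors in $Y$ or a point with at most one. Extend the solution to the rest of $Y$, and then to this vertex. For a line this is possible because any two of its forms are independent.

\textbf{Step 5: The pebble game.} Let $k'=\lfloor\alpha N/(44(q+2))\rfloor$. In each round of the bijective $k'$-pebble game, Spoiler lifts a pair of pebbles, Duplicator chooses a bijection $G_0\to G_b$, and Spoiler puts the pair on a node and its image. Duplicator must keep the pebbled pairs a partial isomorphism.

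She maintains a solution on a closed set $X$ of size at most $22(q+2)k'$ that contains the pebbled lines and all their points. Every pebbled pair has the form $(a,u)\mapsto(a,u+u_a)$. By \eqref{eq:sys}, this map adds $c_z$ to every value at $z$. So it is a partial isomorphism. She starts with $X=\emptyset$.

When Spoiler lifts a pair, she does the following for each line $a$. She takes a closed set $X_a$ of size at most $22(q+2)k'$ that contains $a$, the lines still pebbled, and all their points. She extends her solution from $X$ to $X\cup X_a$, which has at most $\alpha N$ vertices. On the fiber of $a$, her bijection is the translation by the value $u_a$ of this extension. If Spoiler then plays in the fiber of $a$, she keeps the restriction of that extension to $X_a$. This restores her invariant.

So Duplicator wins, and $(k'-1)$-WL does not distinguish $G_0$ from $G_b$. As $k'=\Omega_q(n)$, this proves part 3. \qed

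\end{document}
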